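# On the Least Dilation for Relaxed In-Block Controllability: A Chain of Integrators in a Cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controllable linear system is relaxed in-block controllable (RIBC) with respect to any polytope $X$ around the origin through some dilate $\lambda X$. We determine how small $\lambda$ can be for a chain of $n$ integrators and the cube $X=[-1,1]^n$. As $n\to\infty$, the infimum is
$$(C_*+o(1))\,n^{-1/2}e^{2G(n-1)/\pi},$$
where $G$ is Catalan's constant and $C_*\approx1.07$ is given by an integral. The lower bound allows arbitrarily large inputs and transfer times. For every $n\ge2$, we also find in closed form the least dilation that an invariant ellipsoid can certify. It exceeds the true value by a factor of order $\sqrt n$.

## 1. Introduction

A controlled plant usually has a range of nominal operation and a wider range that it must never leave. Helwa and Caines [1] modeled this by two polytopes $X\subset X'$. They call a system RIBC if the interior states of $X$ can be connected to one another inside $X'$ with a common bound on the inputs. The case $X'=X$ is in-block controllability, studied in [2,3].

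Lemma 3.2 of [1] shows that $X'=\lambda X$ works for some $\lambda$ whenever the system is linear and controllable and $0\in X^\circ$. A planar example there shows that $\lambda$ cannot always be close to one, but the size of $\lambda$ is not estimated. To verify RIBC, [1] proposes placing an invariant set between $X$ and $X'$, for instance an ellipsoid found from linear matrix inequalities (LMIs). We ask how far the dilation in that lemma can be reduced, and how much is lost by using ellipsoids.

We answer both questions for
$$\dot x_1=x_2,\ \dots,\ \dot x_{n-1}=x_n,\quad \dot x_n=u,\qquad X=[-1,1]^n. \tag{1}$$
The infimum $\lambda_n$ of the admissible dilations satisfies
$$\lambda_n=(C_*+o(1))\,\frac{e^{2G(n-1)/\pi}}{\sqrt n},\qquad G=\sum_{j\ge0}\frac{(-1)^j}{(2j+1)^2}. \tag{2}$$
Thus each additional integrator asymptotically multiplies the required dilation by $e^{2G/\pi}=1.7916\ldots$. The least dilation certified by an ellipsoid is exactly $P(1)/\sqrt2$, where $P$ is the Butterworth polynomial of degree $n-1$. This is asymptotic to $e^{2G(n-1)/\pi}/\sqrt2$.

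The closest work in control concerns peaking. Izmailov [4] and Sussmann and Kokotović [5] showed that fast closed-loop poles force large transients. Polyak and Smirnov [6] gave lower bounds for several families of pole locations, together with upper bounds from LMIs. Our lower bound imposes no decay rate and no form of feedback.

The closest work in analysis is that of Kalyabin [7]. He considered the Sobolev space $W_2^N$, normed by the derivatives of orders $0$ and $N$, and showed that the best extension operator from a half-line has norm $\exp((4G/\pi+o(1))N)$. Catalan's constant is therefore already known in the Hilbert space version of such problems. Formula (2) concerns the uniform norm of all derivatives, and it identifies the power of $n$ and the limiting constant as well as the exponential rate.

The proofs use several classical ideas. The choice of amplitudes is Szegő's extremal problem [8]. The factor $\sqrt n$ comes from the growth of the Wiener norm of $e^{in\varphi}$ for a nonlinear phase $\varphi$ [9], an effect also used in chirp radar [10]. We flatten an oscillation by adding odd harmonics, as is done in power electronics. The lower bound for ellipsoids uses a form of von Neumann's inequality [11].

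Section 2 collects the analytic tools, and Section 3 defines $\lambda_n$ and $C_*$. Section 4 proves the lower bound, the upper bound and the result on ellipsoids. Section 5 gives examples. Two technical proofs are in the appendix.

*Notation.* We write $N=n-1\ge1$, $\mathbf 1=(1,\dots,1)$ and $\Omega=(0,1)\cup(1,\infty)$. We set
$$\|y\|_N=\max_{0\le k\le N}\ \sup_{t\ge0}|y^{(k)}(t)|,\qquad \langle v\rangle=\frac2\pi\int_0^\infty\frac{v(\omega)}{1+\omega^2}\,d\omega .$$
The symbols $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ denote Lebesgue norms. Limits are taken as $N\to\infty$ unless stated otherwise. Implied constants are independent of $N$ and $t$, but may depend on functions fixed beforehand.

## 2. Background

Let $\hat y(\omega)=\int y(t)e^{-i\omega t}dt$. Let $\mathcal H^2$ be the Hardy space of the right half-plane. By the Paley–Wiener theorem, it consists of the Laplace transforms of $L^2$ functions vanishing for $t<0$. We use three standard facts.

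- **(F1)** If $H\in\mathcal H^2$, $\operatorname{Re}z>0$ and $\hat y(\omega)=H(i\omega)/(z-i\omega)$, then $y(t)=H(z)e^{zt}$ for $t\le0$. This follows by convolution with $e^{zt}1_{t<0}$.
- **(F2)** (Carlson–Beurling) If $\hat k$ is absolutely continuous and $\hat k,\hat k'\in L^2$, then $\|k\|_1^2\le\|\hat k\|_2\|\hat k'\|_2$.
- **(F3)** (van der Corput [12, Ch. VIII]) If $\psi$ is real and $|\psi''|\ge\rho>0$ on an interval, then on that interval $|\int be^{i\psi}|\le8\rho^{-1/2}(\sup|b|+\int|b'|)$.

For $\operatorname{Re}s>0$, define
$$\Phi(s)=\frac2\pi\int_0^s\frac{\arctan z}{z}\,dz,\qquad E(s)=e^{N\Phi(s)}.$$
Then $E(1)=e^{2GN/\pi}$, and $\Phi$ extends continuously to the imaginary axis. The identity $\arctan z+\arctan(1/z)=\pi/2$ gives $\Phi(s)=\log s+\Phi(1/s)$. Hence, for each $N$, both $E(s)/(1+s)^N$ and its reciprocal are bounded. The boundary values of the arctangent give, for $\omega\in\Omega$,
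$$E(i\omega)=\max(1,\omega)^Ne^{iN\varphi(\omega)},\qquad \varphi'(\omega)=\tau(\omega):=\frac1{\pi\omega}\log\left|\frac{1+\omega}{1-\omega}\right|, \tag{3}$$
with $\varphi$ real.

On $(0,1)$ we have $\tau=\frac2\pi\sum_{j\ge0}\omega^{2j}/(2j+1)$, which is increasing. On $(1,\infty)$ we have $\tau=\frac2\pi\sum_{j\ge0}\omega^{-2j-2}/(2j+1)$, which is decreasing. Moreover, $\tau\in L^2(0,\infty)$ and
$$|\tau'(\omega)|\ge\tfrac4{3\pi}\min(\omega,\omega^{-3}). \tag{4}$$
Near $0$, $1$ and $\infty$, the function $|\tau'|$ is comparable to $\omega$, $|1-\omega|^{-1}$ and $\omega^{-3}$, respectively.

The function $\Phi(e^{i\alpha})$ has derivative $i/2$ at $\alpha=0$ and second derivative $-1/(\pi\cos\alpha)$. Therefore
$$|E(e^{i\alpha})|\le E(1)\,e^{-N\alpha^2/(2\pi)},\qquad|\alpha|<\pi/2. \tag{5}$$

The Butterworth polynomial $P(s)=\sum_{k=0}^Np_ks^k$ is the monic Hurwitz polynomial satisfying $P(s)P(-s)=1+(-s^2)^N$. Its coefficients are positive, and $|P(i\omega)|^2=1+\omega^{2N}$. The Poisson formula for $\log|P/E|$ and dominated convergence give
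$$1\le|P(s)/E(s)|\le\sqrt2\quad(\operatorname{Re}s\ge0),\qquad P(1)/E(1)\to1. \tag{6}$$
On the left half of the unit circle, $|P(z)|^2\le|P(z)P(-z)|\le2$.

Next we recall stationary phase. Let $J$ be $(0,1)$ or $(1,\infty)$. For $t/N\in\tau(J)$, define $\omega_t\in J$ and $\theta(t)$ by
$$\tau(\omega_t)=t/N,\qquad\theta(t)=t\omega_t-N\varphi(\omega_t).$$
Then $\dot\theta=\omega_t$, and the substitution $\omega=\omega_t$ has $|dt|=N|\tau'|\,d\omega$. For other $t$, expressions containing a factor $c(\omega_t)$ are read as zero. For fixed $c\in C_c^\infty(J)$ and a fixed integer $m\ge1$, put
$$S_m[c](t)=\sqrt{\frac{mN}{2\pi}}\int_Jc(\omega)\sqrt{|\tau'(\omega)|}\,e^{im(t\omega-N\varphi(\omega))}d\omega.$$
Then, with $\sigma=e^{-i\pi\operatorname{sign}(\tau')/4}$,
$$S_m[c](t)=\sigma\,c(\omega_t)e^{im\theta(t)}+O\big(N^{-1}(1+|t|/N)^{-2}\big). \tag{7}$$
For $t/N$ near $\tau(\operatorname{supp}c)$, this is the stationary phase formula with a parameter [13, §7.7]. Elsewhere it follows from two integrations by parts. The error is $O(1/N)$ uniformly and $O(1)$ in $L^1(dt)$.

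For small $\delta>0$, choose cutoffs $\chi_-\in C_c^\infty(0,1)$ and $\chi_+\in C_c^\infty(1,\infty)$. Each increases to one and then decreases, and they equal one on $[\delta,1-\delta]$ and $[1+\delta,1/\delta]$, respectively. We split a function $b$ on $(0,\infty)$ as
$$b_\pm=\chi_\pm b,\qquad b_0=b-b_--b_+.$$

Finally, let $\zeta=(1-s)/(1+s)$ and $f_0(s)=(1-\zeta^4)^2$. This rational function has double zeros at $0,\pm i,\infty$, and $f_0(1)=1$.

**Lemma 2.1.** *Let $v$ be positive and continuous on $\Omega$. Suppose that it is comparable to a power of $\omega$ near $0$ and near $\infty$, and to a power of $|1-\omega|$ near $1$. For each $\epsilon>0$ there is a real polynomial $p$ such that $f=f_0\,p(\zeta)$ satisfies*
$$0<|f(i\omega)|<v(\omega)\ \text{ on }\Omega,\qquad f(1)\ge(1-\epsilon)e^{\langle\log v\rangle}.$$

The proof is in the appendix.

## 3. The Least Dilation

As in [1], inputs are measurable and bounded on compact time intervals.

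**Definition 3.1** ([1]). System (1) is RIBC with respect to $X$ through $\lambda X$ if there is $M$ such that any state of $X^\circ$ can be steered to any other in finite time, within $(\lambda X)^\circ$ and with $|u|\le M$.

We denote by $\lambda_n$ the infimum of such $\lambda>1$. Writing $y=x_1$, the state is $(y,\dot y,\dots,y^{(N)})$. We call $y$ *decaying* if it is $C^n$ on $[0,\infty)$ and $y^{(k)}(t)\to0$ as $t\to\infty$ for all $k\le n$.

**Lemma 3.1.**

*(i) For every $\lambda>\lambda_n$ there is a real $y\in W^{n,\infty}(\mathbb R)$ that equals $e^t$ for $t\le0$, vanishes for large $t$, and satisfies $\|y\|_N\le\lambda$.*

*(ii) If every vertex of $X$ is the initial state of a real decaying $y$ with $\|y\|_N\le\lambda$, then $\lambda_n\le\lambda$.*

*Proof.* (i) Choose $\rho<1$ such that RIBC holds through $\rho\lambda X$. Steer $\rho\mathbf 1$ to the origin and remain there. Divide the trajectory by $\rho$ and attach $e^t$ for $t\le0$.

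(ii) Let $\lambda'>\lambda$. Multiply each $y$ by a smooth cutoff translated sufficiently far to the right. This steers every vertex to $0$ within $(\lambda'X)^\circ$, with a common time and input bound. Convex combinations do the same for every point of $X$. Time reversal only changes signs of coordinates, so $0$ can likewise be steered to every point of $X$. ∎

**Example 3.1.** Let $n=3$. A motion from $\mathbf 1$ with $\ddot y\ge-\lambda$ reaches $y\ge1+1/(2\lambda)$. Hence $\lambda_3\ge(1+\sqrt3)/2$. A large input cannot remove this overshoot, because the braking acceleration is itself a constrained state. ◁

For large $n$, our nearly optimal motions oscillate with slowly varying frequencies. Their possible amplitudes are governed by the following periodic problem.

If $v(\vartheta+\pi)=-v(\vartheta)$, let $Iv$ be the unique primitive of $v$ with the same property. Such a $v$ has only odd harmonics, and $\sum_{m\in\mathbb Z\text{ odd}}m^{-2}=\pi^2/4$. The Cauchy–Schwarz inequality therefore gives
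$$\|I^jv\|_\infty\le\tfrac\pi2\|v\|_\infty\qquad(j\ge0). \tag{8}$$
For $\omega>1$, let $\mathcal W(\omega)$ be the set of such real functions with $\|I^jv\|_\infty\le\omega^j$ for all $j\ge0$. This set is convex, contains zero and grows with $\omega$. It is preserved by translations and by Fejér means. Define
$$\Gamma(\omega)=\sup_{v\in\mathcal W(\omega)}\frac2\pi\int_0^\pi v(\vartheta)\cos\vartheta\,d\vartheta\quad(\omega>1),\qquad\Gamma(\omega)=1\quad(0<\omega<1).$$

**Lemma 3.2.** *On $(1,\infty)$, the function $\Gamma$ is continuous and nondecreasing, with $1\le\Gamma\le4/\pi$. For $\omega\ge\pi/3$ it equals $\frac4\pi\sin(\min(\omega,\pi/2))$.*

The proof is in the appendix. The constant in (2) is
$$C_*=\frac{e^{-\langle\log w\rangle}}{\sqrt{2\pi}},\qquad w=\Gamma\sqrt{|\tau'|}. \tag{9}$$

## 4. Necessary and Sufficient Dilations

### 4.1. The lower bound

For each $N$, choose $y$ as in Lemma 3.1(i), with $L:=\|y\|_N\le(1+1/N)\lambda_n$. Since $L\ge1$, we have $|y^{(k)}|\le L$ on all of $\mathbb R$ for $k\le N$. Put
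$$U[b](t)=\frac1\pi\int_0^\infty\hat y(\omega)E(i\omega)b(\omega)e^{i\omega t}d\omega .$$
For a rational function $f$, we write $U[f]$ when $b(\omega)=f(i\omega)$.

The function $y-\dot y$ belongs to $W^{N,\infty}(\mathbb R)$ and has compact support in $[0,\infty)$. Its Laplace transform $H$ therefore satisfies $EH\in\mathcal H^2$. Also $H(1)=y(0)=1$ and $\hat y=H(i\omega)/(1-i\omega)$. For $f=f_0\,p(\zeta)$ with $p$ a real polynomial, (F1) gives
$$\operatorname{Re}U[f](t)=E(1)f(1)e^t\qquad(t\le0). \tag{10}$$
We will bound the left side in terms of $L$. The first estimate already gives the right order.

**Lemma 4.1.** *Let $b\in C^1[0,\infty)$ be bounded, with $b,b'\in L^2$ and $b(0)=b(1)=0$. Then*
$$\|U[b]\|_\infty\le4L\big(\|b\|_2(\|b'\|_2+N\|\tau b\|_2)\big)^{1/2}.$$

*Proof.* By (3),
$$\hat yE=\hat y\,e^{iN\varphi}\ \text{ on }(0,1),\qquad\hat yE=i^{-N}\widehat{y^{(N)}}\,e^{iN\varphi}\ \text{ on }(1,\infty). \tag{11}$$
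Thus $U[b]/2$ is the sum of a convolution with $y$ and a convolution with $i^{-N}y^{(N)}$. The kernels have transforms $be^{iN\varphi}1_J$, which are absolutely continuous. Apply (F2) to each. ∎

To obtain the exact constant, we show that the low-frequency oscillation has no higher harmonics in the limit.

**Lemma 4.2.** *Let $J=(0,1)$, $c\in C_c(J)$ and $m\ge2$. Then*
$$\int y(t)\,c(\omega_t)e^{im\theta(t)}dt=o(NL).$$

*Proof.* The integral is at most $NL\int|c||\tau'|$ in modulus. By density, we may assume that $c$ is smooth and compactly supported in either $(1/m,1)$ or $(0,1/m)$.

In the first case, use $\dot\theta=\omega_t$ to integrate by parts. The amplitude has time derivative $O(1/N)$ and is supported on an interval of length $O(N)$. Each integration thus replaces $y^{(k)}c$ by $y^{(k+1)}ic/(m\omega)$, with error $O(L)$. For every fixed $j$, the integral is consequently bounded by
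$$NL\int|c||\tau'|(m\omega)^{-j}d\omega+O_j(L).$$
Since $m\omega>1$ on the support, the claim follows by taking $j$ large.

In the second case, let $\psi=\operatorname{Re}U[f_0]$, so that $\hat\psi=\hat yEf_0$. Lemma 4.1 and (10) give
$$|\psi(t)|=O\big(L\sqrt N\min(1,e^t)\big).$$
By (7), it suffices to estimate $\int yS_m[c]$. On the support of $c$ we have $E(im\omega)=e^{iN\varphi(m\omega)}$, so Parseval's identity gives
$$\int y\,\overline{S_m[c]}\,dt=\sqrt{\frac{mN}{2\pi}}\int\psi(t)k(t)\,dt,$$
where
$$k(t)=\int\frac{\bar c(\omega)\sqrt{\tau'(\omega)}}{f_0(im\omega)}\,e^{-i(mt\omega+N\varphi(m\omega)-mN\varphi(\omega))}d\omega .$$
The phase has derivative $m[t+N(\tau(m\omega)-\tau(\omega))]$. Since $\tau$ increases on $(0,1)$, we have $\tau(m\omega)-\tau(\omega)\ge2\rho$ on the support, for some $\rho>0$.

Two integrations by parts give $k(t)=O((N+|t|)^{-2})$ for $t\ge-\rho N$. For all $t$, we have $k(t)=O(1)$. Hence $\int|\psi k|=O(L/\sqrt N)$, and $\int yS_m[c]=O(L)$. ∎

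**Lemma 4.3.** *Let $k=0$ if $J=(0,1)$, and $k=N$ if $J=(1,\infty)$. For $c\in C_c^\infty(J)$,*
$$\limsup\frac1{NL}\left|\int y^{(k)}(t)\,c(\omega_t)e^{i\theta(t)}dt\right|\le\frac12\int_J|c|\,\Gamma\,|\tau'|\,d\omega .$$

*Proof.* First let $J=(0,1)$. Put $\vartheta=\theta+\arg c(\omega_t)+\gamma_N$, choosing the constant $\gamma_N$ so that the modulus above equals $\int y|c(\omega_t)|\cos\vartheta\,dt$. The Fejér kernel $F_M(\vartheta)=\sum_{|m|<M}(1-|m|/M)e^{im\vartheta}$ is nonnegative. Therefore
$$y\,[F_M(\vartheta)-F_M(\vartheta+\pi)]\le L\,[F_M(\vartheta)+F_M(\vartheta+\pi)].$$
Multiply by $|c(\omega_t)|$ and integrate. The amplitudes $|c|e^{im\arg c}$ are continuous. Terms with $|m|\ge2$ on the left are $o(NL)$ by Lemma 4.2. Those on the right are $o(NL)$ by density and integration by parts. Thus
$$4(1-1/M)\int y|c(\omega_t)|\cos\vartheta\,dt\le2NL\int|c||\tau'|\,d\omega+o(NL).$$
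Letting $M\to\infty$ proves this case.

Now let $J=(1,\infty)$. Choose $j_0$ with $\omega^{j_0}\ge\pi/2$ on the support of $c$, and fix an integer $K$. Cover the relevant time interval by consecutive windows $[t_0,t_0+2\pi K/\nu]$, where $\nu=\omega_{t_0}$. Uniformly over these windows,
$$c(\omega_t)e^{i\theta(t)}=c(\nu)e^{i\theta(t_0)}e^{i\nu(t-t_0)}+o(1).$$
For a given window, $j\le j_0$ and $0\le\vartheta<\pi$, define
$$v_j(\vartheta)=\frac1{2KL}\sum_{q=0}^{2K-1}(-1)^q\,y^{(N-j)}\Big(t_0+\frac{\vartheta+q\pi}{\nu}\Big).$$
Extend by $v_j(\vartheta+\pi)=-v_j(\vartheta)$. Then $|v_j|\le1$, and $\nu v_{j+1}'=v_j$ on $(0,\pi)$. Telescoping gives $|v_j(0)+v_j(\pi^-)|\le1/K$. It follows that $Iv_j-\nu v_{j+1}$ is constant on $(0,\pi)$, with modulus at most $\nu/(2K)$.

Iterating and using (8), we get $\|I^jv_0\|_\infty\le\nu^j+O(1/K)$ for $j\le j_0$. For larger $j$, (8) gives the bound $\nu^j$ directly. Hence $v_0/(1+O(1/K))\in\mathcal W(\nu)$.

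The mean of $y^{(N)}e^{i\nu(t-t_0)}$ over the window is $\frac L\pi\int_0^\pi v_0e^{i\vartheta}d\vartheta$. By translation invariance of $\mathcal W(\nu)$, its modulus is at most $\frac L2\Gamma(\nu)(1+O(1/K))$. Sum over the windows, let $N\to\infty$, and then let $K\to\infty$. ∎

**Theorem 4.4.** *For system (1), $\liminf\lambda_n\sqrt N/E(1)\ge C_*$.*

*Proof.* For $b\in C_c^\infty(J)$, identity (11) gives
$$|U[b](0)|=\sqrt{\frac2{\pi N}}\left|\int y^{(k)}S_1\big[\bar b/\sqrt{|\tau'|}\big]dt\right|,$$
with $k$ as in Lemma 4.3. By that lemma and (7),
$$\limsup\frac{|U[b](0)|}{L\sqrt N}\le\frac1{\sqrt{2\pi}}\int|b|w\,d\omega. \tag{12}$$

Apply Lemma 2.1 with $v=1/((1+\omega^2)w)$. Since $\langle\log(1+\omega^2)\rangle=\log4$, the resulting $f$ and $b(\omega)=f(i\omega)$ satisfy
$$f(1)\ge\tfrac{1-\epsilon}4e^{-\langle\log w\rangle},\qquad\int_0^\infty|b|w\,d\omega\le\tfrac\pi2.$$
Use (12) for $b_\pm$ and Lemma 4.1 for $b_0$. By (10),
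$$\limsup\frac{E(1)f(1)}{L\sqrt N}\le\frac{\pi/2}{\sqrt{2\pi}}+4(\|b_0\|_2\|\tau b_0\|_2)^{1/2}.$$
The last term tends to zero with $\delta$. Letting $\epsilon\to0$ and using (9) proves the theorem. ∎

### 4.2. The upper bound

We construct a motion from the corner $\mathbf 1$, and then reduce all other initial states to it. Put
$$T[b](t)=\sqrt{\frac N{2\pi}}\int_0^\infty\frac{b(\omega)}{E(i\omega)}e^{i\omega t}d\omega.$$
With $\Delta_l=[2^l,2^{l+1}]$, define
$$\mathcal N(b)=\sum_{l\in\mathbb Z}\max(2^{-l/2},2^{3l/2})\Big(\sup_{\Delta_l}|b|+\int_{\Delta_l}|b'|\Big).$$

**Lemma 4.5.** *There is an absolute constant $K_0$ such that $\|T[b]\|_N\le K_0\,\mathcal N(b)$ for all $N$ and all $b\in C^1(0,\infty)$ with $\mathcal N(b)<\infty$.*

*Proof.* The $k$th derivative has phase $t\omega-N\varphi$ and amplitude $i^kb\,\omega^k/\max(1,\omega)^N$. For $k\le N$, the factor $\omega^k/\max(1,\omega)^N$ lies in $[0,1]$ and is monotone on each $\Delta_l$. Apply (F3) and (4) on each interval, and sum. ∎

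**Lemma 4.6.** *For each $\epsilon>0$ and all large $N$, there is a real decaying $y^*$ with initial state $\mathbf 1$ and*
$$\|y^*\|_N\le(1+\epsilon)\,C_*E(1)/\sqrt N.$$

*Proof.* Let $0<\epsilon<1$. Apply Lemma 2.1 with $v=w\sqrt{1+\omega^2}$, and set $b(\omega)=f(i\omega)/(1-i\omega)$. Then $0<|b|<w$ on $\Omega$. By (F1), for $t\le0$,
$$\operatorname{Re}T[b](t)=\kappa e^t,\qquad\kappa=\sqrt{\frac{\pi N}2}\,\frac{f(1)}{E(1)}\ge\frac{(1-\epsilon)\sqrt N}{C_*E(1)}. \tag{13}$$
The function $b$ is rational, vanishes at $0$ and $1$, and is $O(\omega^{-3})$ at infinity. Dominated convergence gives $\mathcal N(b_0)\to0$ as $\delta\to0$. Fix $\delta$ so that $\|T[b_0]\|_N\le\epsilon$ for every $N$.

*Step 1: choosing waveforms.* On $J=(1,\infty)$, let $c=b/\sqrt{|\tau'|}$, so that $0<|c|<\Gamma$. Fix $\omega_0>1$. By continuity of $\Gamma$ and Fejér approximation, there is a trigonometric polynomial $v_0$ that belongs to $\mathcal W(\omega)$ for all $\omega$ near $\omega_0$ and has first harmonic $\gamma\cos\vartheta$, where $\gamma>|c(\omega_0)|$. Near $\omega_0$, the function
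$$|c(\omega)|\,\gamma^{-1}v_0(\vartheta+\arg c(\omega))$$
is smooth in $\omega$, belongs to $\mathcal W(\omega)$, and has first harmonic $\operatorname{Re}(c(\omega)e^{i\vartheta})$.

Combine finitely many of these functions by a partition of unity on $\operatorname{supp}\chi_+$, and multiply by $\chi_+$. We obtain
$$v_\omega(\vartheta)=\operatorname{Re}\sum_{m=1,3,\dots,M}c_m(\omega)e^{im\vartheta}\in\mathcal W(\omega),$$
where $c_m\in C_c^\infty(J)$ and $c_1=\chi_+c$. None of these choices depends on $N$.

*Step 2: bounding the derivatives.* Define
$$y_m=\operatorname{Re}\big(\sigma^{m-1}i^{mN}S_m[c_m(im\omega)^{-N}]\big),\qquad y_+=\sum_my_m,\qquad y_-=\operatorname{Re}T[b_-].$$
Note that $y_1=\operatorname{Re}T[b_+]$. Differentiation in $t$ multiplies the amplitude of $S_m$ by $im\omega$. For fixed $j$, the amplitude of $y_m^{(N-j)}$ is therefore independent of $N$, and (7) gives
$$y_+^{(N-j)}(t)=\omega_t^{-j}(I^jv_{\omega_t})(\vartheta)+o(1),\qquad e^{i\vartheta}=\sigma i^Ne^{i\theta(t)}.$$
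Thus $|y_+^{(N-j)}|\le1+o(1)$ uniformly in $t$. For fixed $k$, (7) also gives $|y_-^{(k)}|\le1+o(1)$, because $|b|<\sqrt{\tau'}$ on $(0,1)$.

The amplitudes have compact supports away from $1$. By (F3), there are $K_1$ and $q<1$ such that
$$|y_-^{(k)}|\le K_1q^k,\qquad|y_+^{(N-j)}|\le K_1q^j$$
for all $N$ and $0\le j,k\le N$. Choose $k_0$ with $K_1q^{k_0}\le\epsilon$. When $N\ge2k_0$, every order $k$ satisfies $k\ge k_0$ or $N-k\ge k_0$. Hence
$$\|y_-+y_+\|_N\le1+\epsilon+o(1). \tag{14}$$

*Step 3: preserving the initial state.* Let $h=y_+-y_1$, and define the real Schwartz function $\psi$ by $\hat\psi=E\hat h$. It is a finite sum of real parts of $O(\sqrt N)$ multiples of
$$\int c_m\sqrt{|\tau'|}\,e^{i(mt\omega-mN\varphi(\omega)+N\varphi(m\omega))}d\omega,\qquad m\ge3.$$
The phase has derivative $m[t-N(\tau(\omega)-\tau(m\omega))]$. Since $\tau$ decreases on $(1,\infty)$, the difference $\tau(\omega)-\tau(m\omega)$ has a positive lower bound on the support. Integration by parts shows that $\psi$ and $\dot\psi$ are $O(\sqrt N(N+|t|)^{-2})$ for $t\le1$.

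Let $\eta$ be smooth, equal to one for $t\le0$ and zero for $t\ge1$. Define $r$ by $\hat r=\widehat{\eta\psi}/E$. By (3), Cauchy–Schwarz and Plancherel,
$$\|r\|_N\le\|\widehat{\eta\psi}\|_1=O\big(\|\eta\psi\|_2+\|(\eta\psi)'\|_2\big)=o(1).$$
The transform of $h-r$ is $\widehat{(1-\eta)\psi}/E$, the boundary function of an element of $\mathcal H^2$. Thus $h-r$ vanishes for $t\le0$.

Set $y^*=(\operatorname{Re}T[b]+h-r)/\kappa$. It equals $e^t$ for $t\le0$. It is decaying because $(1+|\omega|)^n\widehat{y^*}$ is integrable. Finally, (14) gives
$$\|y^*\|_N\le(1+2\epsilon+o(1))/\kappa.$$
Use (13) and rename $\epsilon$. ∎

**Theorem 4.7.** *For system (1), $\limsup\lambda_n\sqrt N/E(1)\le C_*$.*

*Proof.* Let $a=(a_0,\dots,a_N)\in X$, and let $n'\in\{n,n+1\}$ be odd. Padding $a$ with a zero if necessary, write
$$a_k=\sum_{z^{n'}=1}\hat a_zz^k,\qquad\sum_z|\hat a_z|^2\le1.$$
Since $n'$ is odd, every such $z$ has $|\operatorname{Re}z|\ge1/n'$.

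For each $z$, we construct a complex decaying $y_z$ with initial derivatives $z^k-\beta_z$. If $\operatorname{Re}z<0$, take $y_z=e^{zt}$ and $\beta_z=0$. Otherwise, (F1) allows us to take
$$\hat y_z(\omega)=\frac{E(z)}{f_0(z)}\,\frac{f_0(i\omega)}{E(i\omega)}\Big(\frac1{z-i\omega}-\frac1{1-i\omega}\Big),\qquad\beta_z=\frac{E(z)}{f_0(z)E(1)}.$$
We estimate
$$d_z=\frac{\sqrt N\,\|y_z\|_N}{E(1)}+\left|\beta_z-\frac{P(z)}{P(1)}\right|$$
in three cases.

- **$\operatorname{Re}z\ge1/2$.** The parenthesis in $\hat y_z$ equals $(1-z)/((z-i\omega)(1-i\omega))$. Lemma 4.5, applied to the positive frequencies and to the conjugated negative frequencies, gives $\|y_z\|_N=O(|1-z||E(z)|/\sqrt N)$. By (6) and Cauchy's estimates, $P/E$ is Lipschitz on this arc, uniformly in $N$. So is $1/f_0$. Hence $d_z=O(|1-z||E(z)|/E(1))$.
- **$0<\operatorname{Re}z<1/2$.** Here $|f_0(z)|\ge(\operatorname{Re}z)^2$ and $|z-i\omega|\ge\operatorname{Re}z$. Taking absolute values in the inversion integral gives $\|y_z\|_N=O(n^3|E(z)|)$. By (5) and (6), $d_z$ is exponentially small.
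- **$\operatorname{Re}z<0$.** Here $\|y_z\|_N=1$ and $|P(z)|\le\sqrt2$, so $d_z$ is again exponentially small.

Write $z=e^{i\alpha}$ with $|\alpha|\le\pi$. By (5) and Cauchy–Schwarz,
$$\sum_z|\hat a_z|d_z=O\Big(\Big(\sum_z\alpha^2e^{-N\alpha^2/\pi}\Big)^{1/2}\Big)+o(1)=o(1), \tag{15}$$
because the sum under the root is $O(N^{-1/2})$. This estimate is uniform in $a$.

Put $\beta=\sum_z\hat a_z\beta_z$. Since the coefficients of $P$ are positive,
$$\Big|\sum_z\hat a_zP(z)\Big|=\Big|\sum_kp_ka_k\Big|\le P(1).$$
Thus (15) gives $|\beta|\le1+o(1)$. The decaying function
$$y_a=\operatorname{Re}\Big(\beta y^*+\sum_z\hat a_zy_z\Big)$$
has initial state $a$. By (15) and Lemma 4.6, it satisfies $\|y_a\|_N\le(1+\epsilon+o(1))C_*E(1)/\sqrt N$. Apply Lemma 3.1(ii). ∎

Theorems 4.4 and 4.7 together give the main result.

**Theorem 4.8.** *For the chain of integrators and the cube in (1), with $C_*$ defined by (9),*
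$$\lim_{n\to\infty}\sqrt n\,e^{-2G(n-1)/\pi}\lambda_n=C_*.$$

**Remark 4.1.** Adding an affine function of $x$ to the last equation in (1) does not change $\lambda_n$, since it can be absorbed in the input. The theorem therefore covers every single-input system in controller canonical form, with the cube taken in those coordinates. By rescaling time and amplitude, it also covers centered boxes whose side lengths form a geometric progression.

### 4.3. Ellipsoidal certificates

Write (1) as $\dot x=Ax+Bu$. Following [1], the invariance conditions of a convex set are *solvable* if, at each boundary point, some input places $Ax+Bu$ in the tangent cone. The backward conditions use $-Ax-Bu$.

**Theorem 4.9.** *Consider (1) with $n\ge2$, and put $\mu_n=P(1)/\sqrt2$.*

*(i) An ellipsoid $X_1$ with $X\subseteq X_1\subseteq\lambda X$ and solvable invariance conditions exists if and only if $\lambda\ge\mu_n$. In that case, it can be chosen to satisfy the backward conditions too.*

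*(ii) For every $n\ge2$, we have $P(1)/(4n-3)\le\lambda_n\le\mu_n$.*

*(iii) As $n\to\infty$, we have $\mu_n/\lambda_n=(1+o(1))\sqrt{n/2}\,/\,C_*$.*

*Proof.* Define $m_0(s)=1/P(-s)$ and $m_1(s)=(-s)^N/P(-s)$. Then
$$P=m_0+s^Nm_1,\qquad|m_0(i\omega)|^2+|m_1(i\omega)|^2=1. \tag{16}$$
Both functions are proper and have their poles in the open right half-plane. Hence $m_j(s)=\int_{[0,\infty)}e^{sr}d\nu_j(r)$ for $\operatorname{Re}s\le0$, with finite real measures $\nu_j$.

*Necessity in (i).* Let $X_1=x_0+\{x:x^TQ^{-1}x\le1\}$. If $p\ne0$ and $p^TB=0$, adding the invariance conditions at $x_0\pm Qp/\sqrt{p^TQp}$ gives $p^TAQp\le0$. The centered ellipsoid $\frac12(X_1-X_1)$ also lies between $X$ and $\lambda X$.

Choose a stabilizing feedback $K$ and $Q_0>0$ with $(A+BK)Q_0+Q_0(A+BK)^T<0$. Adding a small multiple of $Q_0$ to $Q$ makes the preceding inequality strict and increases $\lambda$ arbitrarily little. By Finsler's lemma, $F=A-\rho BB^TQ^{-1}$ then satisfies $FQ+QF^T<0$ for large $\rho$.

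Choose $W$ with $W^TW=-F^TQ^{-1}-Q^{-1}F$. Then
$$|x|_Q^2:=x^TQ^{-1}x=\int_0^\infty\|We^{tF}x\|^2dt.$$
Let $\xi(t)=We^{tF}\mathbf 1$ for $t\ge0$, and zero otherwise. For $t\ge0$,
$$We^{tF}m_j(F)\mathbf 1=\int\xi(t+r)\,d\nu_j(r).$$
As a function on $\mathbb R$, the right side has transform $m_j(i\omega)\hat\xi$. Plancherel's theorem and (16) give
$$|m_0(F)\mathbf 1|_Q^2+|m_1(F)\mathbf 1|_Q^2\le|\mathbf 1|_Q^2\le1.$$
For the standard basis vectors, we have $e_1^TF^k=e_{k+1}^T$ when $k\le N$, and $|e_k^Tx|\le\lambda|x|_Q$. Consequently,
$$P(1)=e_1^TP(F)\mathbf 1=e_1^Tm_0(F)\mathbf 1+e_n^Tm_1(F)\mathbf 1\le\sqrt2\,\lambda .$$

*Sufficiency in (i).* Choose $F=A+BK$ with characteristic polynomial $D=(1+s)P$, and let $FQ+QF^T=-BB^T$. With indices $0\le j,k\le N$, this Gramian is
$$Q_{jk}=\frac1{2\pi}\int_{\mathbb R}\frac{(i\omega)^j(-i\omega)^k}{(1+\omega^2)(1+\omega^{2N})}\,d\omega .$$
The substitution $\omega\mapsto1/\omega$ gives $Q_{kk}=Q_{N-k,N-k}$. Since $\omega^{2k}+\omega^{2N-2k}\le1+\omega^{2N}$, it follows that $Q_{kk}\le1/4$.

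The matrix $Q$ is the Gram matrix of $1,s,\dots,s^N$ for a positive even weight on the imaginary axis. The corresponding orthonormal polynomials have imaginary zeros, placed symmetrically [8, §3.3]. Each is therefore a positive multiple of $\prod_l(s^2+\omega_l^2)$ or $s\prod_l(s^2+\omega_l^2)$, so its coefficient vector $q_k$ is nonnegative. Hence $Q^{-1}=\sum_kq_kq_k^T$ has nonnegative entries, and $|x|_Q$ is maximized over $X$ at $\mathbf 1$.

Moreover, $\mathbf 1=\int_0^\infty e^{tF}B\,D(1)e^{-t}dt$. The minimum-energy property of the Gramian gives
$$|\mathbf 1|_Q^2\le D(1)^2/2=2P(1)^2.$$
Thus $X_1=\{x:|x|_Q^2\le2P(1)^2\}$ contains $X$, lies in $\mu_nX$, and is invariant under $\dot x=Fx$. Since $Q_{jk}=0$ for odd $j+k$, it is preserved by the sign changes of time reversal. The backward conditions follow.

*Proof of (ii).* The preceding feedback and Lemma 3.1(ii) give $\lambda_n\le\mu_n$. For $y$ as in Lemma 3.1(i), applying (16) to $\hat y$ gives
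$$P(1)=\sum_kp_ky^{(k)}(0)=\int y\,d\nu_0+\int y^{(N)}d\nu_1.$$
The measures are the impulse responses of $1/P$ and $s^N/P$, which are stable systems of order $N$ and gain at most one. Apart from the feedthrough, the $L^1$ norm of an impulse response is at most twice the sum of the Hankel singular values, each of which is at most the gain [14, Ch. 4]. The two measures thus have total variations at most $2N$ and $2N+1$. Hence $P(1)\le(4N+1)\lambda_n$.

Part (iii) follows from (6) and Theorem 4.8. ∎

**Remark 4.2.** By Lemma 3.1(ii), every stabilizing linear feedback for (1) has peak $\sup_{t\ge0}\|e^{t(A+BK)}\|_{\infty\to\infty}$ at least $\lambda_n$. The feedback above has peak at most $\mu_n$. The least peak over linear feedbacks is therefore $\exp(2Gn/\pi+O(\log n))$.

## 5. Examples

**Example 5.1.** The first Butterworth polynomials give $\mu_2=\sqrt2$, $\mu_3=1+\sqrt2$ and $\mu_4=3\sqrt2$. For $n=20$, (6) gives $P(1)>64000$. By Theorem 4.9, the hard limits must then be more than $800$ times the soft limits. An ellipsoidal certificate requires a ratio above $45000$. ◁

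**Example 5.2.** To evaluate $C_*$, pair $\omega$ with $1/\omega$ and put $\omega=\tanh(r/2)$. Since $|\tau'(\omega)\tau'(1/\omega)|=(\sinh^2r-r^2)/\pi^2$, formula (9) becomes
$$C_*=\frac1{\sqrt2}\exp\Big(-\frac1{2\pi}\int_0^\infty\frac{\log(\sinh^2r-r^2)}{\cosh r}\,dr\Big)\,e^{-\langle\log\Gamma\rangle}.$$
Lemma 3.2 gives $\Gamma$ explicitly outside $(1,\pi/3)$. On that short interval it lies between $1$ and $2\sqrt3/\pi$. Numerical quadrature gives about $1.194$ for the product of the first two factors, and places $C_*$ between $1.067$ and $1.070$. These decimals are not used in any proof. ◁

## 6. Conclusion

For a chain of integrators in a cube, the dilation in Lemma 3.2 of [1] must grow exponentially with the dimension, and Theorem 4.8 determines it up to a factor tending to one. Theorem 4.9 solves the ellipsoidal version exactly. For $\lambda_n<\lambda<\mu_n$, the system is RIBC although no ellipsoid certifies it. We have not obtained a rate of convergence in (2) or a closed form for $\Gamma$ on $(1,\pi/3)$. We also leave open whether static linear feedback can attain the factor $n^{-1/2}$.

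## Appendix

**Proof of Lemma 2.1.** Extend $v$ evenly and regard it as a function of $\zeta$ on the unit circle. Then $\langle\cdot\rangle$ is the mean over the circle, and $s=0,\pm i,\infty$ correspond to the fourth roots of unity.

For a large integer $d\ge2$, the function $V=v/|1-\zeta^4|^d$ tends to infinity at those roots. Hence $V_K=\min(V,K)$ is positive and continuous. Since $\log|1-\zeta^4|$ has mean zero, $\langle\log V_K\rangle\to\langle\log v\rangle$ as $K\to\infty$.

Approximate $V_K^2$ uniformly, and strictly from below, by a positive cosine polynomial. By the Fejér–Riesz theorem, this polynomial is $|q|^2$, where $q$ is a real polynomial with no zeros in the closed disk and $q(0)>0$. Then $q(0)=e^{\langle\log|q|\rangle}$. For large $K$ and a close enough approximation, $f=(1-\zeta^4)^dq(\zeta)$ has the required properties. ∎

**Proof of Lemma 3.2.** Monotonicity is immediate. The choice $v=\cos$ gives $\Gamma\ge1$, and the constraint $|v|\le1$ gives $\Gamma\le4/\pi$.

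Let $1<\omega'<\omega$ and $(\omega')^{j_0}\ge\pi/2$. By (8), $(\omega'/\omega)^{j_0}\mathcal W(\omega)\subset\mathcal W(\omega')$. Hence $\Gamma(\omega')\ge(\omega'/\omega)^{j_0}\Gamma(\omega)$, which proves continuity.

Now let $\pi/3\le\omega\le\pi/2$. Every $v\in\mathcal W(\omega)$ satisfies $\int_{-r}^rv\le2\min(r,\omega)$. Therefore
$$\int_{-\pi/2}^{\pi/2}v\cos\vartheta\,d\vartheta=\int_0^{\pi/2}\sin r\Big(\int_{-r}^rv\Big)dr\le2\sin\omega .$$
Equality holds for the pulse given on $[-\pi/2,\pi/2]$ by $v=1_{|\vartheta|\le\omega}$. This pulse satisfies
$$\|Iv\|_\infty=\omega,\qquad\|I^2v\|_\infty=\omega(\pi-\omega)/2\le\omega^2.$$
Its cosine coefficients are $4\sin(m\omega)/(\pi m)$ for odd $m$. Thus, for $j\ge3$,
$$\|I^jv\|_\infty\le\frac4\pi\Big(\sin\omega+\frac{\pi^4}{96}-1\Big)\le\omega^3.$$
The last inequality holds at $\omega=\pi/3$, where the left side is below $1.13$ and the right side exceeds $1.14$. It persists because the right side has the larger derivative.

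The pulse therefore belongs to $\mathcal W(\omega)$, and $\Gamma(\omega)=\frac4\pi\sin\omega$. Monotonicity gives $\Gamma=4/\pi$ for $\omega\ge\pi/2$. ∎

## References

[1] M. K. Helwa and P. E. Caines. On the control of affine systems with safety constraints: Relaxed in-block controllability. arXiv:1610.09703, 2016.

[2] M. K. Helwa and P. E. Caines. In-block controllability of affine systems on polytopes. *IEEE Trans. Automat. Control* 62, 2017.

[3] M. K. Helwa and A. P. Schoellig. On the construction of safe controllable regions for affine systems with applications to robotics. arXiv:1610.01243, 2016.

[4] R. N. Izmailov. The peak effect in stationary linear systems with scalar inputs and outputs. *Autom. Remote Control* 48, 1987.

[5] H. J. Sussmann and P. V. Kokotović. The peaking phenomenon and the global stabilization of nonlinear systems. *IEEE Trans. Automat. Control* 36, 1991.

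[6] B. T. Polyak and G. Smirnov. Large deviations for non-zero initial conditions in linear systems. *Automatica* 74, 2016.

[7] G. A. Kalyabin. The best extension operators for Sobolev spaces on the half-line. *Funct. Anal. Appl.* 36, 2002.

[8] G. Szegő. *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.

[9] J.-P. Kahane. *Séries de Fourier absolument convergentes*. Springer, 1970.

[10] J. R. Klauder, A. C. Price, S. Darlington and W. J. Albersheim. The theory and design of chirp radars. *Bell Syst. Tech. J.* 39, 1960.

[11] B. Sz.-Nagy and C. Foiaş. *Harmonic Analysis of Operators on Hilbert Space*. North-Holland, 1970.

[12] E. M. Stein. *Harmonic Analysis*. Princeton University Press, 1993.

[13] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[14] K. Zhou, J. C. Doyle and K. Glover. *Robust and Optimal Control*. Prentice Hall, 1996.
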